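# Optimization of spectral functions of the mean square error matrix: the limits of eigenvector alignment and an approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximization of $\operatorname{tr} f(DS^*QSD)$ under a power constraint on $S$ is analyzed. For the trace and the determinant of the mean square error matrix $C$, some solution is known to be aligned with the eigenvectors of $Q$ and $D$. We find all continuous, nondecreasing, concave $f$ with this property. The trace is a boundary case: the minimization of $\operatorname{tr}C^p$, $p>0$, has a solution composed of scaled unitary blocks of order at most $\lceil p\rceil$, and this bound is sharp.

We then give a method that needs no alignment. Conjugating Horn's eigenvalue cone turns the problem into a linear program, up to discretization and the loss of one eigenvalue. For every efficiently computable nondecreasing $f$ of constant sign, this yields a randomized polynomial time approximation scheme that uses $1+\varepsilon$ times the power. No extra power is needed for concave $f\ge0$ or for $\operatorname{tr}C^p$. When $f$ is part of the input, no fully polynomial scheme exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

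*AMS classification:* 15A42; 68W25; 90C26; 94A12

*Keywords:* Mean square error; MIMO systems; Horn's problem; Hives; Approximation scheme

## 1. Introduction

The subject of this paper is the matrix optimization problem

$$\max_S\ F(S)=\operatorname{tr} f(DS^*QSD)\quad\text{subject to}\quad \operatorname{tr}(S^*S)\le P,\quad S\in\mathbb C^{m\times n}. \tag{1.1}$$

The data are nonzero Hermitian positive semidefinite matrices $Q$ and $D$, a power $P>0$, and a nondecreasing function $f:[0,\infty)\to\mathbb R$. Thus $F(S)=\sum f(x_i)$, where $x_1(S)\ge\dots\ge x_n(S)$ are the eigenvalues of $DS^*QSD$. We write $F_{\rm opt}$ for the supremum in (1.1). The mean square error (MSE) matrix is

$$C=(I+DS^*QSD)^{-1}.$$

Call $S$ *aligned* if $S=U\Sigma V^*$, where $\Sigma$ is diagonal and the columns of $U$ and $V$ are orthonormal eigenvectors of $Q$ and $D$, in any order. When $D=I$, aligned matrices suffice for every $f$. This fact underlies transceiver design by majorization [17] and matrix-monotonic optimization [20].

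For general $D$, Hager, Liu and Wong [9] obtained aligned solutions for $f(x)=\log(1+x)$ and $f(x)=-1/(1+x)$. In the second case they found the ordering of the eigenvectors for large and small $P$, and proposed a heuristic otherwise. Katselis et al. [12] meet the same ordering problem in training design, and leave more general correlation models to numerical methods. For unitary $S$, Yue [21] proved that a sorted or reversed ordering is optimal whenever $xf'(x)$ is monotone.

We answer two questions raised by this work. *For which criteria is alignment optimal? How can the problem be solved when it is not?*

The first answer is a test on two eigenvalues. For continuous concave $f$, every instance of (1.1) has an aligned solution if and only if

$$G_c(t)=f(ce^t)+f(ce^{-t})\ \text{ is quasiconvex on } t\ge0\ \text{ for every } c>0 \tag{1.2}$$

(Theorem 3.4). Quasiconvex means that the maximum over each compact interval is attained at an endpoint. The criterion $\operatorname{tr}C^p$, $p>0$, passes this test exactly when $p\le1$. For $p>1$, blocks of order $\lceil p\rceil$ are sufficient and can be necessary (Theorem 4.1), and alignment can waste an unbounded factor in power.

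The second answer is a single algorithm for all efficiently computable nondecreasing $f$ of constant sign, including nonconcave and discontinuous ones. It returns $S$ with

$$\operatorname{tr}(S^*S)\le(1+\varepsilon)P,\qquad F(S)\ge F_{\rm opt}-\varepsilon|F_{\rm opt}|,$$

in expected time $(2/\varepsilon)^{O(1/\varepsilon)}$ times a polynomial in the input length (Theorem 7.2). The dependence on $1/\varepsilon$ cannot be made polynomial for all $f$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 7.4).

The algorithm rests on a change of variables. By theorems of Klyachko [13] and Knutson and Tao [15], the logarithms of the eigenvalues of a product are governed by linear inequalities. However, $F$ is usually not concave in these logarithms. We use instead the *number of eigenvalues above each level*. Both $F$ and the power are linear in these numbers, and a symmetry of the Littlewood–Richardson coefficients keeps the constraints linear. These two linear structures on spectra also appear in the study of the limiting Horn inequalities by Johnston and McSwiggen [10].

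Section 2 describes criteria that lead to (1.1). Sections 3 and 4 treat the structure of solutions. Section 5 derives the linear program, Section 6 recovers a matrix from it, and Section 7 gives the approximation scheme and the lower bound.

## 2. Applications

### 2.1. Channel estimation

As in [9], let $y=SDh+e$, where $h$ is standard Gaussian, $D^2$ is the transmit correlation, and $e$ is Gaussian noise with covariance $Q^{-1}$. The best estimate of $h$ has error covariance $C$. The choice $f(x)=-(1+x)^{-p}$ minimizes $\operatorname{tr}C^p$. This family runs from the total error ($p=1$) to the error in the worst direction ($p\to\infty$).

Now suppose that there are several receive antennas with independent noise, and that their channel correlation matrix has eigenvalues $\rho_j$. In the Kronecker model, the total error for the whitened channel is

$$\sum_j\operatorname{tr}(I+\rho_jDS^*QSD)^{-1}. \tag{2.1}$$

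Its minimization is (1.1) with $f(x)=-\sum_j(1+\rho_jx)^{-1}$.

### 2.2. Rates and thresholds

After whitening and unitary changes of coordinates, the same model splits into scalar channels with signal-to-noise ratios $x_i$. The choice $f(x)=\log(1+x)$ gives the Gaussian mutual information. A step function counts the channels that meet a threshold, and a staircase represents a finite table of rates.

## 3. Solution structure

Let $\lambda_1\ge\dots\ge\lambda_m$ and $\delta_1\ge\dots\ge\delta_n$ be the eigenvalues of $Q$ and $D$, with orthonormal eigenvectors $\mathbf q_i$ and $\mathbf d_i$. Let $K$ be the smaller of the two ranks.

**Lemma 3.1.** *Any $S$ can be replaced by a linear combination of the matrices $\mathbf q_i\mathbf d_j^*$, $i,j\le K$, without changing the $x_i(S)$ or increasing the power.*

**Proof.** Multiply $S$ on the left and right by the orthogonal projections onto the ranges of $Q$ and $D$. Then $\operatorname{rank}S\le K$, so $S^*QS=\sum_{i\le K}\gamma_i\mathbf z_i\mathbf z_i^*$ with the $\gamma_i$ decreasing and the $\mathbf z_i$ orthonormal. Ruhe's trace inequality [16, Chap. 9, H], applied on the range of $Q$, gives $\operatorname{tr}(S^*S)\ge\sum\gamma_i/\lambda_i$. The matrix $\sum(\gamma_i/\lambda_i)^{1/2}\mathbf q_i\mathbf z_i^*$ attains this bound and has the same $S^*QS$.

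Repeat this step for the adjoint, with $D^2$ in place of $Q$. This preserves $SD^2S^*$, hence the $x_i$, and keeps the range of $S$ in the span of $\mathbf q_1,\dots,\mathbf q_K$. □

From now on we assume that $m=n$ and that $Q$ and $D$ are positive definite.

A *block decomposition* of $S$ is a pair of orthogonal decompositions $\mathbb C^n=\bigoplus\mathcal V_j=\bigoplus\mathcal U_j$, invariant under $D$ and $Q$ respectively, such that $S$ acts on $\mathcal V_j$ as $\sigma_jW_j$ with $\sigma_j\ge0$ and $W_j:\mathcal V_j\to\mathcal U_j$ unitary. The *order* of a block is $\dim\mathcal V_j$. If all blocks have order one, then $S$ is aligned.

**Lemma 3.2.** *Any $S$ can be replaced by a matrix with a block decomposition, without changing the $x_i(S)$ or increasing the power.*

**Proof.** Put $M=Q^{1/2}SD$. The $x_i$ are the squared singular values of $M$, and the power is $\operatorname{tr}(Q^{-1}MD^{-2}M^*)$. Minimize the power over the compact set of $M$ with the given singular values.

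Differentiating along $e^{tJ}M$ and $Me^{tJ}$, with $J$ skew-Hermitian, shows that $Q^{-1}$ commutes with $MD^{-2}M^*$ and that $D^{-2}$ commutes with $M^*Q^{-1}M$. Equivalently, $Q$ commutes with $SS^*$ and $D$ commutes with $S^*S$. The eigenspaces of $S^*S$ and $SS^*$ give the decomposition. □

On a block with $\sigma_j>0$, the matrix $DS^*QSD$ restricts to $DAD$, where $A=\sigma_j^2W_j^*QW_j$. Call the pair $(A,D)$ *irreducible* if it has no proper nonzero common invariant subspace. A block whose pair is reducible splits into smaller blocks. A block with $\sigma_j=0$ splits into blocks of order one.

The next lemma is a multiplicative form of a standard fact about sums of Hermitian matrices [14]. The commutator calculation is of the kind used in [4,21].

**Lemma 3.3.** *Let $(A,D)$ be an irreducible pair of positive definite matrices of order $d\ge2$, and let $x$ be the spectrum of $R=DAD$. Then the entries of $x$ are not all equal. Moreover, every vector sufficiently near $x$ with the same product of entries is the spectrum of $DU^*AUD$ for some unitary $U$.*

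**Proof.** If $R$ were scalar, then $A$ would commute with $D$, and the pair would be reducible.

The map $(U,V)\mapsto V^*DU^*AUDV$ takes pairs of unitary matrices to positive definite matrices with determinant $\det R$. It suffices to show that its derivative at $(I,I)$ is onto the tangent space $\{X:\operatorname{tr}(R^{-1}X)=0\}$.

Let the Hermitian matrix $Z$ be orthogonal to the range of the derivative. Varying $V$ gives $ZR=RZ$. Varying $U$ gives $(DZD)A=A(DZD)$. After the substitution $A=D^{-1}RD^{-1}$, the second identity says that $ZR$ commutes with $D^2$. So the Hermitian matrix $ZR$ commutes with $D$ and $R$, and hence with $A$. By irreducibility it is scalar, and $Z$ is a multiple of $R^{-1}$. □

**Theorem 3.4.** *Let $f$ be continuous and nondecreasing.*

(a) *If (1.2) holds, then (1.1) has an aligned solution for all $Q$, $D$ and $P$.*

(b) *If $f$ is concave and (1.2) fails, then some instance with $m=n=2$ has no aligned solution.*

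**Proof.** (a) By Lemma 3.2, some solution has a block decomposition. Choose a solution and decomposition with as many blocks as possible, and suppose that a block $(A,D)$ has order $d\ge2$.

Let $\mathcal X\subset\mathbb R^d$ be the compact set of spectra of the matrices $DU^*AUD$, listed in any order. Call $x\in\mathcal X$ *best* if it maximizes $\sum f(x_i)$ over $\mathcal X$. Any $U$ that realizes a best spectrum gives a solution of (1.1). By our choice of decomposition, the pair $(U^*AU,D)$ is then irreducible. Hence Lemma 3.3 applies at every best spectrum.

Take a best spectrum with the least sum. Two of its entries differ; write them as $ce^{\pm t}$ with $t>0$. By Lemma 3.3, we can lower $t$ slightly to $t'>0$ and remain in $\mathcal X$. This lowers the sum, so $G_c(t')<G_c(t)$. Quasiconvexity now gives $G_c(t'')\ge G_c(t)$ for all $t''\ge t$.

Let $t''$ be the largest value for which the modified spectrum lies in $\mathcal X$. This spectrum is again best, so Lemma 3.3 allows $t''$ to be increased. This is a contradiction.

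(b) There are $c>0$ and $0\le t_1<t_2$ such that the maximum $\mu$ of $G_c$ on $[t_1,t_2]$ is attained at neither endpoint. Let $t_-$ and $t_+$ be the least and greatest maximizers. For small $\eta>0$, put $\tau_\pm=t_\pm\pm\eta$, define $\alpha$ and $\beta$ by $\alpha\pm\beta=\tau_\pm$, and let

$$Q=\operatorname{diag}(e^\alpha,e^{-\alpha}),\qquad D^2=\operatorname{diag}(e^\beta,e^{-\beta}),\qquad P=2c.$$

If $S$ is $\sqrt c$ times a rotation, the spectrum is $ce^{\pm t}$. As the angle varies, $t$ takes every value in $[\tau_-,\tau_+]$. Hence $F_{\rm opt}\ge\mu$.

Among aligned matrices it suffices to consider those of full power. Their values are

$$A_\tau(z)=f(c(1+z)e^\tau)+f(c(1-z)e^{-\tau}),\qquad |z|\le1,\quad\tau=\tau_\pm.$$

For $|z|<1$, the two arguments equal $\sqrt{1-z^2}\,ce^{\pm(\tau+\operatorname{artanh}z)}$, so

$$A_\tau(z)\le G_c(\tau+\operatorname{artanh}z). \tag{3.1}$$

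We have $f(ce^{-t_\pm})<\sup f$, since otherwise $G_c(t_1)\ge\mu$. By concavity, $f$ is strictly increasing near $ce^{-t_\pm}$. Thus (3.1) is strict when $\tau$ is near $t_\pm$ and $z\ne0$ is small.

It follows that $z=0$ is a strict local maximizer of the concave function $A_{t_\pm}$, and hence its only maximizer. Therefore the maximizers $z$ of $A_{\tau_\pm}$ tend to zero with $\eta$. For small $\eta$ they satisfy

$$A_{\tau_\pm}(z)\le G_c(\tau_\pm+\operatorname{artanh}z)\le\mu.$$

The first inequality is strict if $z\ne0$, and the second is strict if $z=0$. □

**Remark.** The proof of [9, Theorem 3.1] infers that a matrix $R$ is diagonal because $(I+R)^{-2}R$ is diagonal. This can fail when $R$ has eigenvalues $x$ and $1/x$. The statement of that theorem is correct: it is the case $p=1$ of Theorem 4.1 below.

## 4. Optimal blocks for the estimation criteria

**Theorem 4.1.** *For $p>0$, the minimization of $\operatorname{tr}C^p$ under the power constraint has a solution whose blocks have order at most $\lceil p\rceil$. For each $p$, there is an instance with $n=\lceil p\rceil$ in which no solution splits into smaller blocks.*

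**Proof.** Let $f(x)=-(1+x)^{-p}$. First suppose that $p\le1$. The sign of $G_c'(t)$ is that of

$$k(t)=2t-(p+1)\log\frac{1+ce^t}{1+ce^{-t}},\qquad\text{and}\qquad k'(t)=1-p-\frac{(p+1)(c^2-1)}{1+c^2+2c\cosh t}.$$

We have $k(0)=0$. The function $k$ is nondecreasing if $c\le1$ and convex on $t\ge 0$ if $c>1$. So it never passes from positive to negative values, and Theorem 3.4(a) applies.

Now let $p>1$. Put $g(u)=f(e^u)$, $z=e^u/(1+e^u)$ and $\phi(z)=z(1-z)^p$. Then

$$g'(u)=p\,\phi(z),\qquad g''(u)=(1-(p+1)z)\,g'(u).$$

Split a solution into irreducible blocks, and consider one of order $d\ge2$. By Lemma 3.3, the logarithms $u_i$ of its eigenvalues are not all equal, and they locally maximize $\sum g(u_i)$ subject to a fixed sum. Hence the $\phi(z_i)$ are equal, and the $z_i$ take exactly two values $z_-<1/(p+1)<z_+$.

Since $g''>0$ at $z_-$, this value occurs only once, say for $i=d$. The Hessian is then a positive multiple of

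$$(1-(p+1)z_-)\,\xi_d^2-((p+1)z_+-1)\sum_{i<d}\xi_i^2.$$

On the hyperplane $\sum\xi_i=0$ we have $\sum_{i<d}\xi_i^2\ge\xi_d^2/(d-1)$, and equality can occur. So the Hessian is negative semidefinite there if and only if

$$d-1\le\varrho:=\frac{(p+1)z_+-1}{1-(p+1)z_-}, \tag{4.1}$$

and it is negative definite if (4.1) is strict.

The function $\log[\phi(z)/\phi(1-pz)]$ vanishes at $z=1/(p+1)$. For smaller $z$, its derivative is

$$\frac{(p-1)((p+1)z-1)}{z(1-z)(1-pz)}<0.$$

Therefore $\phi(1-pz_-)<\phi(z_-)=\phi(z_+)$. Since $\phi$ decreases on $(1/(p+1),1)$, we get $z_+<1-pz_-$, which is equivalent to $\varrho<p$. By (4.1), $d\le\lceil p\rceil$.

For sharpness, let $d=\lceil p\rceil$. As $z_-\to0$, we have $z_+\to1$ and $\varrho\to p$, so we can make (4.1) strict. With $x_\pm=z_\pm/(1-z_\pm)$ and $v=d^{-1/2}(1,\dots,1)^{\mathsf T}$, put

$$X=x_+I-(x_+-x_-)vv^*,\qquad Q=D^{-1}XD^{-1},\qquad P=d.$$

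Here $D$ is diagonal and near $I$, with distinct entries and determinant one. The spectrum of $X$ is a strict local maximizer of $\sum f(x_i)$ among vectors with product $\det X$, and $S=I$ attains it.

In the limit $D=I$, the objective is a strictly concave function of $SS^*$. Its gradient at $SS^*=I$ is $Xf'(X)$, a positive multiple of $I$. So all solutions of the limiting problem are unitary. By compactness, when $D$ is near $I$, every solution has $x(S)$ near the spectrum of $X$.

Also $\prod x_i(S)=\det X\det(S^*S)\le\det X$, with equality only for unitary $S$. Scaling $x(S)$ up to product $\det X$ increases the objective. It follows that every solution is unitary and has the spectrum of $X$.

If a solution had two blocks, then $DS^*QSD$ would equal $x_+I$ on one of them. In that case $Q$ would share an eigenvalue with $x_+D^{-2}$. But $Q$ differs from this diagonal matrix, whose entries are distinct, by a rank one matrix with no zero entries. The two spectra therefore interlace strictly, a contradiction. □

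The cost of alignment is unbounded for every $p>1$. Take $Q=D^2=\operatorname{diag}(N,1/N)$ and any $P=2c>0$. For large $t$,

$$(1+ce^t)^{-p}+(1+ce^{-t})^{-p}<1,$$

and a scaled rotation attains this value once $N^2\ge e^t$. An aligned matrix with power at most $P_1=2(2^{1/p}-1)$ has $\operatorname{tr}C^p\ge1$ in one ordering and $\operatorname{tr}C^p\ge(1+P_1/N^2)^{-p}$ in the other. So for large $N$, it cannot match the rotation, however small $P/P_1$ is.

**Corollary 4.2.** *For two receive antennas with correlation coefficient $r\in[0,1)$, the error (2.1) has an aligned minimizer for all $Q$, $D$ and $P$ if and only if $r\le\sqrt3/2$.*

**Proof.** Here $\rho_{1,2}=1\pm r$. With $\kappa=(1-r^2)^{-1/2}$ and $x=\kappa e^u$, a calculation gives

$$xf'(x)=H(u):=\frac{1+\kappa\cosh u}{(\kappa+\cosh u)^2}.$$

Thus $G_c'(t)=H(v+t)-H(v-t)$, where $c=\kappa e^v$. The derivative of $H$ with respect to $\cosh u$ has the sign of $\kappa^2-2-\kappa\cosh u$.

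If $\kappa\le2$, then $H$ decreases in $|u|$, so each $G_c$ is monotone. If $\kappa>2$, then $H$ has two peaks $\pm u_0$ and tends to zero at infinity. Choose $u_1\in(-u_0,0)$ and $u_2>u_0$ with $H(u_1)=H(u_2)$. When $v-t=u_1$ and $v+t=u_2$, we have $G_c'(t)=0$ and $G_c''(t)=H'(u_1)+H'(u_2)<0$. Theorem 3.4 completes the proof. □

## 5. A linear program for the spectrum

Let $\mathcal H_n$ be the set of triples $(a,b,c)$ of decreasing vectors that are the spectra of $n\times n$ Hermitian matrices $A$, $B$ and $A+B$. The symbol $\theta^a$ denotes the vector, or the diagonal matrix, with entries $\theta^{a_i}$. We use three published facts; see also the survey [6].

**(H1)** [13] For $\theta>1$, we have $(a,b,c)\in\mathcal H_n$ if and only if there are positive definite $A$ and $B$ such that $A$, $B$ and $AB$ have spectra $\theta^a$, $\theta^b$ and $\theta^c$.

**(H2)** [2,15] We have $(a,b,c)\in\mathcal H_n$ if and only if there is a *hive* with this boundary. A hive is a real array $y_{i,j}$, with $i,j\ge0$ and $i+j\le n$, such that for $i+j\le n-2$,

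$$\begin{aligned}y_{i+1,j}+y_{i,j+1}&\ge y_{i,j}+y_{i+1,j+1},\\ y_{i+1,j}+y_{i+1,j+1}&\ge y_{i,j+1}+y_{i+2,j},\\ y_{i,j+1}+y_{i+1,j+1}&\ge y_{i+1,j}+y_{i,j+2}.\end{aligned}$$

Its boundary is $a_i=y_{i,0}-y_{i-1,0}$, $\ b_i=y_{n-i,i}-y_{n-i+1,i-1}$, $\ c_i=y_{0,i}-y_{0,i-1}$.

**(H3)** [6,15] For partitions, $(a,b,c)\in\mathcal H_n$ if and only if the irreducible $GL_n$-module $V_c$ occurs in $V_a\otimes V_b$. Its multiplicity, the Littlewood–Richardson coefficient, is unchanged when all three partitions are conjugated.

Write $\langle t\rangle=\min\{1,\max\{t,0\}\}$. For a positive integer $L$ and a decreasing $a\in[0,L]^n$, define $a'\in[0,n]^L$ by

$$a'_\ell=\sum_{i=1}^n\langle a_i-\ell+1\rangle.$$

The same definition applies with $n$ and $L$ interchanged. For integral $a$, we have $a'_\ell=\#\{i:a_i\ge\ell\}$ and $a''=a$.

**Lemma 5.1.** *If $(a,b,c)\in\mathcal H_n$ has entries in $[0,L]$, then $(a',b',c')\in\mathcal H_L$.*

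**Proof.** By (H2), these triples form a rational polytope. By continuity, we may assume that $Ma$, $Mb$ and $Mc$ are integral for some positive integer $M$. By (H3), their conjugate partitions form a triple in $\mathcal H_{ML}$. Let $y$ be a hive for this triple.

The array $y_{Mi,Mj}/M$ is a hive of size $L$, since each of its inequalities is a multiple of a sum of $M^2$ inequalities for $y$. Its boundary entries are averages of $M$ consecutive parts of the conjugate partitions. These averages are $a'_\ell$, $b'_\ell$ and $c'_\ell$. □

Fix a rational $\theta\in(1,2]$ and set

$$P_0=\frac{(\theta-1)P}{n},\quad x_0=\lambda_n\delta_n^2P_0,\quad a_i=\Big\lceil\log_\theta\frac{\lambda_i}{\lambda_n}\Big\rceil,\quad b_i=\Big\lceil\log_\theta\frac{\delta_i^2}{\delta_n^2}\Big\rceil,$$

and $L=a_1+b_1+\lceil\log_\theta(P/P_0)\rceil$. Let $\mathcal K$ be the set of triples $\xi,\omega,\eta\in[0,n]^L$ satisfying

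$$(a',\xi,\omega)\in\mathcal H_L,\qquad(\omega,b',\eta)\in\mathcal H_L,\qquad n+\sum_{\ell=1}^L(\theta^\ell-\theta^{\ell-1})\xi_\ell\le\frac{\theta^2P}{P_0}. \tag{5.1}$$

By (H2), $\mathcal K$ is described by $O(L^2)$ linear constraints in $O(L^2)$ variables. For fixed condition numbers, $L$ grows only logarithmically with $n$. The vectors $\xi$, $\omega$ and $\eta$ count the eigenvalues of $S^*S$, $S^*QS$ and $DS^*QSD$ above successive levels.

**Theorem 5.2.** (a) *For every feasible $S$, there are a decreasing $u\in[0,L]^n$ with $x_i(S)\le x_0\theta^{u_i}$ and a point of $\mathcal K$ with $\eta=u'$.*

(b) *For every $(\xi,\omega,\eta)\in\mathcal K$, the vectors $s=\xi'$, $w=\omega'$ and $u=\eta'$ satisfy*

$$(a,s,w)\in\mathcal H_n,\qquad(w,b,u)\in\mathcal H_n,\qquad P_0\sum_i\theta^{s_i}\le\theta^2P. \tag{5.2}$$

*Moreover, $u_i\ge\ell$ whenever $\eta_\ell\ge i$.*

**Proof.** (a) By compactness, it suffices to treat nonsingular $S$. Let $\sigma_i$ be its singular values, and let $s_i$ be the least nonnegative integer with $P_0\theta^{s_i}\ge\sigma_i^2$. Then

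$$P_0\sum\theta^{s_i}\le\theta P+nP_0\le\theta^2P.$$

Apply (H1) to the products $Q(SS^*)$ and $(S^*QS)D^2$, after dividing $Q$, $SS^*$ and $D^2$ by $\lambda_n$, $P_0$ and $\delta_n^2$. This gives two Hermitian sums. Raise the eigenvalues of the three original summands to $a$, $s$ and $b$. By Weyl's monotonicity theorem, the eigenvalues of the sums can only increase.

We obtain $w$ and $u$ that satisfy (5.2), with $x_i(S)\le x_0\theta^{u_i}$. All entries lie between $0$ and $a_1+s_1+b_1\le L$. By Lemma 5.1, $(s',w',u')$ satisfies the first two conditions of (5.1). Since $s$ is integral, the left side of the third condition equals $\sum\theta^{s_i}$.

(b) The first two assertions follow from Lemma 5.1 with $n$ and $L$ interchanged. Put $z_{i\ell}=\langle\xi_\ell-i+1\rangle$, so that $s_i=\sum_\ell z_{i\ell}$ and $\xi_\ell=\sum_iz_{i\ell}$. Then

$$\theta^{s_i}\le1+\sum_\ell(\theta^\ell-\theta^{\ell-1})z_{i\ell}.$$

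Indeed, the coefficients increase with $\ell$, so the right side is least when the mass $s_i$ fills the lowest levels. It then equals the piecewise linear interpolant of the convex function $\theta^t$ at $t=s_i$. Summing over $i$ gives the power bound.

Finally, $\eta$ is decreasing. If $\eta_\ell\ge i$, then the first $\ell$ terms in the sum defining $u_i$ equal one. □

## 6. Computation of the singular vectors

We now turn (5.2) into a matrix. The proof of the next lemma combines three known ideas: the fixed point construction of polygons by Kapovich, Leeb and Millson [11], the descent inequality for Busemann functions [8], and the use of random flags and integer invariants in scaling algorithms [3,5].

**Lemma 6.1.** *Let $(a,b,c)\in\mathcal H_n$ be rational, with entries in $[0,L]$. A randomized algorithm finds a real orthogonal $W$ such that the $i$th eigenvalue of $\theta^{b/2}W^*\theta^aW\theta^{b/2}$ is at least $\theta^{c_i-1}$ for all $i$. Its expected number of matrix operations is polynomial in $n$, $L$, $1/\log\theta$ and the length of the data.*

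**Proof.** All matrices in this proof are real. Fix an invertible $X$ and a decreasing $h\in\mathbb R^n$. For positive definite $H$, factor $X^*HX=YY^*$, with $Y$ upper triangular with positive diagonal. Define

$$\mathcal T(H)=(X^*)^{-1}Ye^hY^*X^{-1},\qquad\beta(H)=\sum_ih_i\log Y_{ii}^2+\text{const},$$

where the constant makes $\beta(I)=0$. The matrix $H^{-1}\mathcal T(H)$ has spectrum $e^h$.

The matrix $Ye^hY^*$ is a nonnegative combination of the matrices $Y\Pi_jY^*$, where $\Pi_j$ projects onto the first $j$ coordinates. Each $Y\Pi_jY^*$ is a Schur complement of $X^*HX$, padded with zeros. Hence $\mathcal T$ is homogeneous, order preserving and superadditive. Each $Y_{ii}^2$ is a Schur complement of a principal submatrix, so it too is homogeneous and order preserving in $H$.

*Step 1: a descent inequality.* With $d(H)=\|\log H\|_F$, we claim that

$$d(\mathcal T(H))^2\le d(H)^2+2\beta(H)+\|h\|^2. \tag{6.1}$$

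Multiplying $X$ on the right by a lower triangular matrix with positive diagonal changes neither $\mathcal T$ nor $\beta$. So we may take $X$ orthogonal, and then $X=I$. By continuity, we may take $h$ strictly decreasing. Put

$$\Delta(t)=d(Ye^{th}Y^*)^2-\sum_i(th_i+\log Y_{ii}^2)^2.$$

The curve $Ye^{th}Y^*$ is a geodesic of speed $\|h\|$ in the positive definite cone. By the semiparallelogram law [1, Chap. 6], $d(Ye^{th}Y^*)^2-t^2\|h\|^2$ is convex, and so is $\Delta$.

Taking $j$th exterior powers shows that the product of the $j$ largest eigenvalues of $Ye^{th}Y^*$ is $\prod_{i\le j}e^{th_i}Y_{ii}^2$, with a relative error that is exponentially small as $t\to\infty$. Thus $\Delta(t)\to0$. A convex function with a finite limit at infinity is nonincreasing, and $\Delta(1)\le\Delta(0)$ is (6.1).

*Step 2: random matrices.* Let $h^1$, $h^2$ and $h^3$ be $\log\theta$ times $a$, $b$ and $(-c_n,\dots,-c_1)$. Their entries are bounded in magnitude by $\rho=L\log\theta$. Let $M$ be a common denominator of $a,b,c$, and put $N=6n(ML+1)$. Draw the entries of $X_1,X_2,X_3$ independently and uniformly from $\{1,\dots,N\}$, and let $\mathcal T_\nu,\beta_\nu$ correspond to $X_\nu,h^\nu$. We claim that with probability at least $1/2$, the $X_\nu$ are invertible and

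$$\beta_1(H)+\beta_2(H)+\beta_3(H)\le3n\rho\log(n^3N^2)\quad\text{for all }H. \tag{6.2}$$

For $1\le j<n$, let $Z_{\nu j}$ be the signed sum of the tensor products, in all orders, of the last $n-j$ columns of $X_\nu$. Put $e_{\nu j}=M(h^\nu_j-h^\nu_{j+1})/\log\theta$ and

$$Z=\bigotimes_{\nu,j}Z_{\nu j}^{\otimes e_{\nu j}}\in(\mathbb R^n)^{\otimes r},\qquad r\le3nML.$$

As the $X_\nu$ range over all matrices, $Z$ spans the $SL_n$-module $V_{Ma}^*\otimes V_{Mb}^*\otimes V_{Mc}$. By (H3) and complete reducibility, some invariant linear functional on $(\mathbb R^n)^{\otimes r}$ is nonzero on this module. The invariant functionals are spanned by products of $r/n$ determinants [19]. So for one such product $\iota$, the value $\iota(Z)$ is a nonzero integer polynomial of degree $r$ in the entries of the $X_\nu$.

By the Schwartz–Zippel lemma, $\iota(Z)\prod\det X_\nu\ne0$ with probability at least $1/2$. In that case, for $\det H=1$ and $Z_H=(H^{1/2})^{\otimes r}Z$,

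$$1\le|\iota(Z)|=|\iota(Z_H)|\le n^{r/2}\|Z_H\|,\qquad\|Z\|\le(nN)^r.$$

The product $\prod_{i>j}Y_{ii}^2$ is the Gram determinant of the last $n-j$ columns of $H^{1/2}X$. Summation by parts therefore gives

$$\sum_\nu\beta_\nu(H)=\frac{\log\theta}{M}\log\frac{\|Z\|^2}{\|Z_H\|^2}.$$

This proves (6.2) when $\det H=1$. The entries of $h^1,h^2,h^3$ sum to zero, so the left side of (6.2) is unchanged by scaling $H$.

*Step 3: an approximate fixed point.* Let $\Phi=\mathcal T_3\mathcal T_2\mathcal T_1$. We have $e^{-\rho}H\preceq\mathcal T_\nu(H)\preceq e^\rho H$, so one application of any $\mathcal T_\nu$ changes each of $\beta_1,\beta_2,\beta_3$ by at most $n\rho^2$. By (6.1) and (6.2),

$$d(\Phi(H))^2\le d(H)^2+E,\qquad E=6n\rho\log(n^3N^2)+9n\rho^2.$$

For $T=\lceil4E/(\log\theta)^2\rceil$, it follows that $d(\Phi^T(I))\le\frac12T\log\theta$. In particular $\theta^T\Phi^T(I)\succeq I$. The algorithm tests this inequality and draws again if it fails.

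Now put $H_0=\sum_{t=0}^{T-1}\theta^t\Phi^t(I)$ and $H_\nu=\mathcal T_\nu(H_{\nu-1})$. By superadditivity,

$$\theta H_3=\theta\Phi(H_0)\succeq H_0-I+\theta^T\Phi^T(I)\succeq H_0.$$

The matrix $H_3^{-1}H_2$ has spectrum $\theta^c$, so the eigenvalues of $H_0^{-1}H_2$ are at least $\theta^{c_i-1}$. The matrices $H_1^{1/2}H_0^{-1}H_1^{1/2}$ and $H_1^{-1/2}H_2H_1^{-1/2}$ have spectra $\theta^a$ and $\theta^b$, and their product is similar to $H_0^{-1}H_2$. Diagonalizing them gives $W$. □

Returning to the notation of Section 5, define

$$g_\ell=f(x_0\theta^{\ell+1}),\qquad J(\eta)=ng_0+\sum_{\ell=1}^L(g_\ell-g_{\ell-1})\lfloor\eta_\ell\rfloor.$$

**Corollary 6.2.** *From a rational point of $\mathcal K$, two applications of Lemma 6.1 produce $S$ with $\operatorname{tr}(S^*S)\le\theta^7P$ and $F(S)\ge J(\eta)$.*

**Proof.** Work in the eigenbases, so that $Q\succeq\lambda_n\theta^{a-1}$ and $D^2\succeq\delta_n^2\theta^{b-1}$. Let $W_1$ and $W_2$ be given by Lemma 6.1 for the two triples in (5.2), and put $S_1=\sqrt{P_0}\,W_1\theta^{s/2}$. Diagonalizing $S_1^*QS_1$ gives an orthogonal $V$ with $V^*S_1^*QS_1V\succeq\lambda_nP_0\theta^{w-2}$.

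Set $S=\theta^{5/2}S_1VW_2$. Its power is at most $\theta^7P$. The eigenvalues of a product of two positive definite matrices are monotone in each factor, so $x_i(S)\ge x_0\theta^{u_i+1}$. By the last assertion of Theorem 5.2,

$$F(S)\ge\sum_ig_{\lfloor u_i\rfloor}=ng_0+\sum_\ell(g_\ell-g_{\ell-1})\,\#\{i:u_i\ge\ell\}\ge J(\eta).\qquad\square$$

## 7. The approximation scheme and its limits

We assume that $Q$ and $D$ are given in diagonal form, that their entries and $P$ are rational, and that $f$ maps rationals to rationals in polynomial time. Only the $L+1$ values $g_\ell$ are used. For the relative error bounds, polynomial time approximations of these values with small relative error are enough.

The matrix operations of Section 6 need only polynomially many digits. All positive definite matrices that occur have eigenvalues between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$, and the homogeneous order preserving maps $\mathcal T_\nu$ do not amplify relative errors. We reserve one more factor $\theta$ in the power to absorb rounding.

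Without the floors, $J$ would be linear. To control their effect, we guess a few extreme eigenvalues, much as one guesses the largest items in a knapsack problem [18].

**Lemma 7.1.** *Let $k\ge1$, and let $\mu\in\{0,\dots,L\}^n$ be decreasing. Suppose that some point of $\mathcal K$ has $\eta\ge\mu'$. There is a linear program over $\mathcal K$, depending on $\mu$ only through its first $k$ and last $k$ entries, whose solutions satisfy*

$$J(\eta)\ge\sum_ig_{\mu_i}-(g_{\mu_k}-g_{\mu_{n+1-k}}).$$

*If $n<2k$, the term in parentheses is omitted.*

**Proof.** Let $\mathcal I=\{\ell:\mu_{n+1-k}<\ell\le\mu_k\}$, or $\mathcal I=\emptyset$ if $n<2k$. For $\ell\notin\mathcal I$, the integer $\mu'_\ell$ is determined by the stated entries of $\mu$. The program is

$$\max\ \sum_{\ell\in\mathcal I}(g_\ell-g_{\ell-1})\eta_\ell\quad\text{subject to}\quad(\xi,\omega,\eta)\in\mathcal K,\quad\eta_\ell\ge\mu'_\ell\ \ (\ell\notin\mathcal I).$$

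By hypothesis, its value is at least $\sum_{\ell\in\mathcal I}(g_\ell-g_{\ell-1})\mu'_\ell$. We have $\lfloor\eta_\ell\rfloor\ge\mu'_\ell$ outside $\mathcal I$, and $\lfloor\eta_\ell\rfloor\ge\eta_\ell-1$ inside $\mathcal I$. The losses inside $\mathcal I$ telescope to $g_{\mu_k}-g_{\mu_{n+1-k}}$. Finally, $ng_0+\sum_\ell(g_\ell-g_{\ell-1})\mu'_\ell=\sum_ig_{\mu_i}$. □

**Theorem 7.2.** *Let $f$ be nondecreasing and computable as above, and let $\varepsilon\in(0,1)$ be rational. There are randomized algorithms that return $S$ with $\operatorname{tr}(S^*S)\le(1+\varepsilon)P$ and the following guarantees.*

(a) *In expected time polynomial in the input length and $1/\varepsilon$,*

$$F(S)\ge F(\bar S)-\big[f(x_1(\bar S))-f(0)\big]\quad\text{for every feasible }\bar S.$$

(b) *If $f\ge0$ or $f\le0$, then in expected time $(2/\varepsilon)^{O(1/\varepsilon)}$ times a polynomial in the input length,*

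$$F(S)\ge F_{\rm opt}-\varepsilon|F_{\rm opt}|.$$

**Proof.** Take $\theta=1+\varepsilon/16$, so that $\theta^8\le1+\varepsilon$. Then $L$ is polynomial in the input length and $1/\varepsilon$. Each algorithm solves the program of Lemma 7.1 for a list of guesses, keeps the solution with the largest $J(\eta)$, and applies Corollary 6.2.

Fix a feasible $\bar S$, take $u$ from Theorem 5.2(a), and put $\ell_i=\lfloor u_i\rfloor$. Then $g_{\ell_i}\ge f(x_i(\bar S))$. Lemma 7.1 applies to every decreasing integral $\mu$ with $0\le\mu_i\le\ell_i$.

(a) Use $k=1$ and all of the at most $(L+1)^2$ guesses. The choice $\mu_i=\ell_i$ gives $J(\eta)\ge\sum_{i\ge2}g_{\ell_i}+g_{\ell_n}$, which implies the claim.

(b) Use $k=\lceil5/\varepsilon\rceil$. Put $\Gamma=\sum g_{\ell_i}\ge F(\bar S)$ and $B=\max|g_{\ell_i}|$. Since $f$ has constant sign, $B\le|\Gamma|$. Let $t_i$ be the largest integer in $[-k^2,k^2]$ with $g_{\ell_i}\ge t_iB/k^2$. Define $\mu$ as follows:

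- For $i\le k$, let $\mu_i$ be the least $\ell\ge\ell_k$ with $g_\ell\ge t_iB/k^2$.
- For $k<i\le n-k$, let $\mu_i=\ell_i$.
- For $i>n-k$, let $\mu_i$ be the least $\ell\ge0$ with $g_\ell\ge t_iB/k^2$.

If $n<2k$, use the last rule for all $i$. Then $\mu$ is decreasing and $\mu_i\le\ell_i$. Its extreme entries are determined by $B$, $\ell_k$ and at most $2k$ of the $t_i$. So a list of $(L+1)^2(2k^2+1)^{2k}$ guesses, independent of $\bar S$, contains them.

Each modified entry lowers $g$ by at most $B/k^2$. Hence $\sum g_{\mu_i}$ is within $2|\Gamma|/k$ of $\Gamma$. If $n\ge2k$, we also have

$$k(g_{\mu_k}-g_{\mu_{n+1-k}})\le\sum_i|g_{\mu_i}|\le3|\Gamma|.$$

Lemma 7.1 gives $J(\eta)\ge\Gamma-\varepsilon|\Gamma|$. Since $t-\varepsilon|t|$ is increasing, $F(S)\ge F(\bar S)-\varepsilon|F(\bar S)|$. Now take the supremum over $\bar S$.

Restoring the zero eigenvalues removed by Lemma 3.1 preserves both guarantees. □

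**Corollary 7.3.** *Let $S$ be given by Theorem 7.2(b). Then $\hat S=S/\sqrt{1+\varepsilon}$ is feasible, and:*

(a) *If $f$ is concave and nonnegative, then $F(\hat S)\ge(1-2\varepsilon)F_{\rm opt}$.*

(b) *For the criterion $\operatorname{tr}C^p$, the value at $\hat S$ is at most $(1+\varepsilon)^{p+1}$ times the minimum. For (2.1), the factor is $(1+\varepsilon)^2$.*

**Proof.** For (a), use $f(x/(1+\varepsilon))\ge f(x)/(1+\varepsilon)$. For (b), use $1+x/(1+\varepsilon)\ge(1+x)/(1+\varepsilon)$. □

**Theorem 7.4.** *Let $f$ be part of the input, given as a concave, nondecreasing, piecewise linear function with $f(0)=0$. Suppose that an algorithm finds $S$ with $\operatorname{tr}(S^*S)\le2P$ and $F(S)\ge(1-\varepsilon)F_{\rm opt}$, in time polynomial in the input length and $1/\varepsilon$. Then $\mathrm P=\mathrm{NP}$, or $\mathrm{NP}\subseteq\mathrm{BPP}$ if the algorithm is randomized.*

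**Proof.** An instance of 3-Partition consists of $n=3q$ integers $w_i\in(B/4,B/2)$ with sum $qB$. It asks whether they can be divided into triples of sum $B$. The problem is NP-complete even when $B$ is polynomially bounded in $n$ [7].

*The instance.* Let $E=(2q+2)B$ and $a_i=(n-i)E$. Let $b$ list the numbers $2jB+B,\ 2jB,\ 2jB$, for $1\le j\le q$, in decreasing order. Put $\psi(d)=\sum_{t=1}^{2q+1}(d-tB)^+$.

Each integer $\ell\in[0,nE)$ has a unique form $a_i+d$ with $0\le d<E$. Let $r(\ell)=\psi(d)+1$ if $d=2jB+w_i$ for some $j\in\{1,\dots,q\}$, and let $r(\ell)=\psi(d)$ otherwise. With $\gamma=\max r$, the function $g(\ell)=\gamma\ell+r(\ell)$ is nondecreasing, and $g(0)=0$. Let $G=\max g$ and $\Theta=(4n^2G)^{2n}$. Define

$$Q=\Theta^a,\quad D^2=\Theta^b,\quad P=n,\quad f(x)=\sum_{\ell=1}^{nE-1}(g(\ell)-g(\ell-1))\min\{1,x/\Theta^\ell\}.$$

These data have polynomial length, and the integer

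$$V=\gamma\sum(a_i+b_i)+\sum\psi(b_i)+n$$

is polynomially bounded.

*A partition gives $F_{\rm opt}\ge V$.* Put $d_i=2jB+w_i$ for $i$ in the $j$th triple. By Pieri's rule and (H3), the three numbers $a_i$ of this triple, the vector $(B,0,0)$, and the three numbers $a_i+w_i$ form an element of $\mathcal H_3$. Shift the last two vectors by $2jB$ and apply (H1). Combining the triples gives a unitary $S$ for which the $x_i(S)$ are $\Theta^{a_i+d_i}$. Since $\psi$ is affine on $[2jB,2jB+B]$, we get $F(S)\ge\sum g(a_i+d_i)=V$.

*A value above $V-1/2$ gives a partition.* If $\operatorname{tr}(S^*S)\le2n$, then $S^*QS\preceq2nA$ for some $A$ with spectrum $\Theta^a$. By (H1), $x_i(S)\le2n\Theta^{u_i}$ for some $u$ with $(a,b,u)\in\mathcal H_n$. Put

$$d_i=\lfloor u_i+1/(2n)\rfloor-a_i.$$

By Lidskii's theorem [16], $u-a$ is majorized by $b$. Any sum of distinct entries of $d$ is an integer that exceeds the corresponding sum for $u-a$ by at most $1/2$. Hence $d$ is weakly majorized by $b$, and $0\le d_i<E$.

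For $\ell>a_i+d_i$ we have $x_i(S)/\Theta^\ell\le1/(2nG)$, so

$$F(S)\le\sum g(a_i+d_i)+1/2.$$

Weak majorization gives $\sum d_i\le\sum b_i$ and

$$\sum_i(d_i-tB)^+\le\sum_i(b_i-tB)^+,\qquad1\le t\le2q+1. \tag{7.1}$$

Thus the integer $\sum g(a_i+d_i)$ is at most $V$. If $F(S)>V-1/2$, it equals $V$. Then each $d_i$ has the form $2j_iB+w_i$, and every inequality (7.1) is an equality.

Subtracting the equalities for $t=2j-1$ and $t=2j$ shows that exactly $3(q-j+1)$ indices have $j_i\ge j$. So three indices have $j_i=j$. Subtracting the equalities for $t=2j$ and $t=2j+1$ shows that their weights sum to $B$.

The supposed algorithm, run with $\varepsilon=1/(4V)$, therefore decides 3-Partition. □

## 8. Conclusions

For continuous, nondecreasing, concave criteria, the aligned structure found in [9] holds on all instances exactly when the two-eigenvalue condition (1.2) is satisfied. The total MSE lies on the boundary of this class. Alignment can fail for every higher power of the MSE matrix, and for the MSE of the whitened channel once two receive antennas have correlation above $\sqrt3/2$.

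The problem can nevertheless be approximated efficiently. When eigenvalues are counted by level, it becomes a linear program, and rounding costs at most one eigenvalue. This gives an approximation scheme for every efficiently computable nondecreasing criterion of constant sign. The scheme needs an arbitrarily small excess of power in general, and none for the criteria of Corollary 7.3. The lower bound of Theorem 7.4 treats $f$ as input, and does not exclude faster schemes for particular criteria.
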